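\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\Reg}{\operatorname{Reg}^{\mathrm{sim}}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\title{A Short Proof of the Last-Iterate Rate of 1/2-Tsallis-INF\\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A last-iterate guarantee describes what a bandit algorithm does at a prescribed round. For the $1/2$-Tsallis-INF algorithm with learning rate $\alpha/\sqrt t$, $0<\alpha<1$, in $d$-armed stochastic bandits, \citet{zhan2025last} proved that each suboptimal arm is played at round $t$ with probability at most $C_\alpha d^4\Delta^{-8}\log^4(2d)/t$. Here $\Delta$ is the smallest positive gap, and there may be several optimal arms. Their proof is a long Lyapunov analysis over random blocks of rounds. This paper gives a self-contained proof, of about two pages, of the stronger bound $Cd/(\alpha^2\Delta_i^2t)$, where $\Delta_i$ is the gap of the arm itself and $C$ is universal. We measure the cumulative loss estimates from a common baseline, chosen so that an optimal arm becomes a martingale and a suboptimal arm has constant positive drift. The squared ratio of these two processes dominates the sampling probability and satisfies a one-step recursion that telescopes. The bound is tight up to a factor of order $d$.
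\end{abstract}

\section{Introduction}

In the multi-armed bandit problem, a learner repeatedly picks one of $d$ arms and sees only the loss of that arm. The optimal regret grows logarithmically with the horizon when the losses are i.i.d.\ \citep{lai1985}, and like its square root when they are adversarial \citep{auer2002,audibert2009}. Follow-the-Regularized-Leader (FTRL) with the $1/2$-Tsallis entropy, known as $1/2$-Tsallis-INF, attains both rates without being told the regime \citep{zimmert2021}. This is called the Best-of-Both-Worlds (BOBW) property.

A regret bound controls the sampling distributions $p_t$ only after summation over $t$. Recently, \citet{zhan2025last} obtained a guarantee for each round: in stochastic bandits, $\E[p_{t,i}]=O(t^{-1})$ for every suboptimal arm $i$. The obstacle is importance weighting. An arm sampled with probability about $1/t$ has a cumulative loss estimate whose noise is as large as its mean, so the estimated gaps do not concentrate.

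To overcome this, they track the difference between the smallest estimate among the optimal arms and the smallest among the suboptimal arms. A Lyapunov function of this difference is shown to contract over blocks of state-dependent length, as long as the process stays in a certain strip. Further arguments handle reentries into the strip and rounds in the middle of a block. The details fill seven appendices, which leads us to ask:
\begin{quote}
\textit{Is there a potential that yields the $t^{-1}$ rate through a single one-step inequality, valid in every state?}
\end{quote}

\subsection{Contribution}

We construct such a potential and use it to prove $\E[p_{t,i}]\le Cd/(\alpha^2\Delta_i^2t)$ for all $t\ge1$, with any number of optimal arms. This implies the main theorem of \citet[Theorem~3.1]{zhan2025last} in full and improves its dependence on the dimension and the gaps, which they list as a direction for future work.

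The proof consists of three short lemmas, all proved here from first principles. It uses conditional means and second moments, and it needs no stopping time, concentration inequality or burn-in period. The new ingredients are a baseline whose drift is exactly the optimal mean loss, and the use of a ratio as the potential.

\subsection{Related Works}

\paragraph{Best-of-Both-Worlds (BOBW)}
The algorithm descends from the implicitly normalized forecaster of \citet{audibert2009}. \citet{zimmert2021} proved its logarithmic regret under a unique optimal arm. \citet{ito2021} removed the uniqueness assumption, and \citet{jin2023} did so for a wider class of regularizers. Our Lemma~\ref{lem:baseline} is the classical adversarial stability--penalty estimate from this line of work, written as a bound on the normalizing constant with the martingale part kept.

\paragraph{Last-Iterate Behavior}
The closest work is \citet{zhan2025last}, which builds on the best-arm identification analysis of \citet{zhan2026does}. We keep two of its ideas: an inverse-square potential, and a second-moment bound of order $dt$ for a fixed optimal arm. Our Lemma~\ref{lem:moments} is a simpler counterpart of their Lemma~C.2.

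For two arms, \citet{riou2026} identify a Markov process limit of the normalized estimated gap and derive the exact leading constant of the cumulative regret, for every $\alpha>0$. Their Lemma~6 bounds the drift of an inverse power of the limit process by a second-order expansion followed by a scalar maximization. Our Lemma~\ref{lem:ratio} takes the same two steps, in discrete time and with a martingale in the numerator.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:strategy} deduces the main theorem from three lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves two corollaries on which the main theorem does not depend.

\section{Preliminaries}\label{sec:prelim}

This section describes the model and the algorithm, both of which are those of \citet{zhan2025last}.

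\subsection{The Problem Setting and Notation}

There are $d$ arms, and the loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^d$ are i.i.d.\ with mean $(\mu_1,\ldots,\mu_d)$. At round $t$, the learner draws an arm $I_t$ from a distribution $p_t$ determined by the past, independently of $\ell_t$, and observes $\ell_{t,I_t}$. Put
\[
\mu_*:=\min_j\mu_j,\qquad \Delta_j:=\mu_j-\mu_*,\qquad \mathcal S:=\{j:\Delta_j>0\}.
\]
We assume $\mathcal S\ne\varnothing$ and write $\Delta:=\min_{i\in\mathcal S}\Delta_i$. Throughout, $i_*$ is one fixed optimal arm, and there may be others. The sampling simple regret is $\Reg_t:=\sum_{i\in\mathcal S}\Delta_i\E[p_{t,i}]$. The importance-weighted estimates are
\[
\hat\ell_{t,j}:=\frac{\ell_{t,j}\mathbf 1_{\{I_t=j\}}}{p_{t,j}},\qquad \hat L_t:=\sum_{s=1}^{t-1}\hat\ell_s .
\]

\textbf{Notation}\quad
Let $\mathscr F_t:=\sigma(I_1,\ell_{1,I_1},\ldots,I_t,\ell_{t,I_t})$ and $\E_t[\cdot]:=\E[\cdot\mid\mathscr F_t]$, so that
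\begin{equation}\label{eq:iw}
\E_{t-1}[\hat\ell_{t,j}]=\mu_j,\qquad
\E_{t-1}[\hat\ell_{t,j}^2]\le\frac1{p_{t,j}},\qquad
\E_{t-1}[\ell_{t,I_t}]\ge\mu_* .
\end{equation}
Martingales are indexed like $\hat L_t$: we call $(X_t)$ a martingale if $X_t$ is integrable and $\mathscr F_{t-1}$-measurable, and $\E_{t-1}[X_{t+1}]=X_t$.

\subsection{FTRL Policy}

Fix $0<\alpha\le1$ and let $\Psi(p):=-4\sum_j\sqrt{p_j}$. The $1/2$-Tsallis-INF algorithm uses
\[
p_t:=\argmin_{p}\Big\{\frac{\alpha}{\sqrt t}\langle p,\hat L_t\rangle+\Psi(p)\Big\},
\]
where $p$ ranges over the probability simplex. The minimizer has positive coordinates because the square root has infinite slope at zero. The first-order condition therefore gives an $\mathscr F_{t-1}$-measurable normalizing constant $\lambda_t$ such that, for every arm $j$,
\begin{equation}\label{eq:kkt}
x_{t,j}:=\hat L_{t,j}-\lambda_t=\frac{c_t}{\sqrt{p_{t,j}}},
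\qquad\text{where } c_t:=\frac{2\sqrt t}{\alpha}.
\end{equation}
Since $c_t\ge2\sqrt t$ and $1\le\sum_j\sqrt{p_{t,j}}\le\sqrt d$, we have
\begin{equation}\label{eq:basic}
1\le\frac1{p_{t,j}}\le\frac{x_{t,j}^2}{4t},
\qquad
\frac1{c_t}\le\sum_{j=1}^d\frac1{x_{t,j}}\le\frac{\sqrt d}{c_t}.
\end{equation}
Some arm has probability at least $1/d$, so $\lambda_t\ge-c_t\sqrt d$ and hence $p_{t,j}^{-1/2}\le\sqrt d+\hat L_{t,j}/c_t$ for all $j$. By induction, $\hat L_{t,j}$ and $1/p_{t,j}$ are bounded random variables for each fixed $t$. All expectations below are therefore finite.

\section{Main Results}\label{sec:main}

In this section, we state the upper bound and then two by-products of its proof.

\subsection{Sampling-Distribution and Simple-Regret Upper Bounds}

\begin{Thm}[Multiple optimal arms]\label{thm:main}
Let $0<\alpha\le1$ and $C_0:=8\cdot9^5$. For every $t\ge1$ and every $i\in\mathcal S$,
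\[
\E[p_{t,i}]\le\frac{C_0\,d}{\alpha^2\Delta_i^2\,t},
\qquad\text{and hence}\qquad
\Reg_t\le\frac{C_0\,d}{\alpha^2\,t}\sum_{i\in\mathcal S}\frac1{\Delta_i}.
\]
\end{Thm}

The proof is in Section~\ref{sec:assembly}, and we have not optimized $C_0$. Because $d\ge2$ and $\Delta\le\Delta_i\le1$, taking $C_\alpha=C_0/\alpha^2$ gives
\[
\E[p_{t,i}]\le\frac{C_\alpha d^4\Delta^{-8}\log^4(2d)}{t},
\qquad
\Reg_t\le\frac{C_\alpha d^5\Delta^{-8}\log^4(2d)}{t}.
\]
These are the two assertions of \citet[Theorem~3.1]{zhan2025last}.

\subsection{Bregman-Divergence Upper Bound}

Let $D_\Psi$ be the Bregman divergence of $\Psi$, and let $e_{i_*}$ be the point mass on $i_*$.

\begin{Cor}\label{cor:bregman}
If the optimal arm is unique, then for every $t\ge1$,
\[
\E[D_\Psi(e_{i_*},p_t)]\le\frac{15\sqrt{C_0}\,d}{\alpha\sqrt t}\Big(\sum_{i\in\mathcal S}\Delta_i^{-2}\Big)^{1/2}.
\]
\end{Cor}

Thus the $t^{-1/2}$ rate, which \citet[Theorem~3.4]{zhan2025last} prove as a complementary result by a separate argument, also follows from our analysis. Their bound has $1/\Delta$ in place of the last factor, and so is better by up to $\sqrt d$ when many gaps are close to $\Delta$.

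\subsection{Lower Bound}

\begin{Cor}\label{cor:lower}
For every $i\in\mathcal S$ and $t\ge81d/(\alpha^2\Delta_i^2)$, we have $\E[p_{t,i}]\ge1/(\alpha^2\Delta_i^2t)$.
\end{Cor}

The dependence of Theorem~\ref{thm:main} on $t$, $\Delta_i$ and $\alpha$ is therefore tight. For a unique optimal arm, this lower bound and its proof by Jensen's inequality are due to \citet[Theorem~3.5]{zhan2025last}, with a different threshold on $t$.

\section{Proof of the Simple Regret Bound}\label{sec:strategy}

We first state three lemmas and prove Theorem~\ref{thm:main} from them. We then explain why the machinery of the earlier proof is no longer needed.

\subsection{A baseline and a ratio}

By \eq{eq:kkt}, we need $x_{t,i}=\hat L_{t,i}-\lambda_t$ to grow linearly. Its drift is hard to use, because the drift of $\lambda_t$ depends on the whole vector $p_t$. We therefore replace $\lambda_t$ by a lower bound with a known drift. Define
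\[
\tilde\ell_t:=\frac{\ell_{t,I_t}\,x_{t,I_t}}{x_{t,I_t}+\hat\ell_{t,I_t}}\in[0,1],
\qquad
Z_t:=\sum_{s=1}^{t-1}\big(\tilde\ell_s-\E_{s-1}[\tilde\ell_s]\big),
\qquad
K:=\frac{9\sqrt d}{\alpha}.
\]
The scalar $\tilde\ell_t$ is a damped version of the learner's loss, and $Z_t$ is its accumulated noise.

\begin{Lem}[Baseline]\label{lem:baseline}
For every $t\ge1$, almost surely, $\lambda_t\ge\mu_*(t-1)+Z_t-K\sqrt t+2$.
\end{Lem}

Now set $Y_{t,j}:=\hat L_{t,j}-\mu_j(t-1)-Z_t$. By \eq{eq:iw}, this is a martingale with $Y_{1,j}=0$, and Lemma~\ref{lem:baseline} gives
\begin{equation}\label{eq:dominate}
0<x_{t,j}\le Y_{t,j}+\Delta_j(t-1)+K\sqrt t .
\end{equation}

\begin{Lem}[Second moments]\label{lem:moments}
For every $t\ge1$ and every arm $j$,
\[
Y_{t+1,j}-Y_{t,j}\ge-2,\qquad
\E_{t-1}\big[(Y_{t+1,j}-Y_{t,j})^2\big]\le\frac{x_{t,j}^2}{2t},\qquad
\E[Y_{t,i_*}^2]\le K^2t .
\]
\end{Lem}

The last lemma does not involve bandits. It says that a denominator may be replaced by its accumulated drift, even when its noise is of the same order as that drift.

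\begin{Lem}[Ratio estimate]\label{lem:ratio}
Let $T\ge2$ and $\delta>0$. For $1\le t\le T$, let $U_t,V_t\ge1$ be bounded and $\mathscr F_{t-1}$-measurable. Suppose that, for every $t<T$, we have $V_{t+1}\ge V_t/2$ and
\begin{align*}
\E_{t-1}[U_{t+1}-U_t]&=0, & \E_{t-1}[(U_{t+1}-U_t)^2]&\le U_t^2/t,\\
\E_{t-1}[V_{t+1}-V_t]&=\delta, & \E_{t-1}[(V_{t+1}-V_t)^2]&\le V_t^2/t.
\end{align*}
Then
\[
\E\left[\frac{U_T^2}{V_T^2}\right]\le\frac{9^3\,\E[U_T^2]}{\delta^2(T-1)^2}.
\]
\end{Lem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assembly}

\begin{proof}
The bound is trivial at round $1$, so fix a round $T\ge2$ and an arm $i\in\mathcal S$. For $1\le t\le T$, define the baseline $B_t:=\mu_*(t-1)+Z_t-K\sqrt T$ and put
\begin{align*}
U_t&:=\hat L_{t,i_*}-B_t=Y_{t,i_*}+K\sqrt T,\\
V_t&:=\hat L_{t,i}-B_t=Y_{t,i}+\Delta_i(t-1)+K\sqrt T.
\end{align*}
Then $U_t=x_{t,i_*}+R_t$ and $V_t=x_{t,i}+R_t$, where $R_t:=\lambda_t-B_t\ge2$ by Lemma~\ref{lem:baseline}. Hence \eq{eq:kkt} gives
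\begin{equation}\label{eq:potential}
\sqrt{p_{t,i}}\,V_t=c_t+\sqrt{p_{t,i}}\,R_t\le x_{t,i_*}+R_t=U_t,
\qquad\text{so}\qquad p_{t,i}\le\frac{U_t^2}{V_t^2}.
\end{equation}

We check the hypotheses of Lemma~\ref{lem:ratio} with $\delta=\Delta_i$. The two drift conditions hold because $Y_{t,i_*}$ and $Y_{t,i}$ are martingales. Since $x_{t,j}\ge2$ for all $j$, we have $U_t,V_t\ge4$, so Lemma~\ref{lem:moments} gives $V_{t+1}\ge V_t-2\ge V_t/2$. The same lemma, together with $\Delta_i^2\le1\le x_{t,i}^2/(4t)$ from \eq{eq:basic}, gives
\[
\E_{t-1}[(U_{t+1}-U_t)^2]\le\frac{x_{t,i_*}^2}{2t}\le\frac{U_t^2}{t},
\qquad
\E_{t-1}[(V_{t+1}-V_t)^2]\le\frac{x_{t,i}^2}{2t}+\Delta_i^2\le\frac{V_t^2}{t}.
\]
It also gives $\E[U_T^2]=\E[Y_{T,i_*}^2]+K^2T\le2K^2T$. By \eq{eq:potential}, Lemma~\ref{lem:ratio} and $T-1\ge T/2$,
\[
\E[p_{T,i}]\le\frac{9^3\cdot2K^2T}{\Delta_i^2(T/2)^2}=\frac{8\cdot9^5\,d}{\alpha^2\Delta_i^2\,T}.
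\]
Weighting by $\Delta_i$ and summing over $\mathcal S$ gives the bound on $\Reg_T$.
\end{proof}

\subsection{Comparison with the earlier Lyapunov argument}

\paragraph{Two fixed arms replace two moving minima.}
The minimum of the estimates over $\mathcal S$ cannot move in a round in which two arms attain it. Its drift appears only over many rounds, and \citet{zhan2025last} extract it with blocks, stopped increments and Freedman's inequality. Our $V_t$ has drift exactly $\Delta_i$ in every round. The other arms enter only through Lemma~\ref{lem:baseline}, so it does not matter whether some of them are optimal.

\paragraph{One ratio replaces two branches.}
Their potential is an inverse square while an optimal arm leads and a quadratic otherwise, and paths that cross between the branches need separate estimates. In $U_t^2/V_t^2$, the numerator accounts for the possibility that $i_*$ falls behind, and \eq{eq:potential} holds whichever arm leads.

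\paragraph{An additive term replaces the strip.}
An inverse-square potential stops contracting fast enough once the estimated gap is of order $t$. They therefore restrict the process to a strip and count reentries. In that region, however, the potential is already of the target size. We absorb it into an additive term in the one-step recursion, \eq{eq:recursion} below, which holds in every state.

\section{Proofs of the Three Lemmas}\label{sec:lemmas}

Each proof in this section is a one-step inequality followed by a summation or an induction.

\subsection{Proof of Lemma~\ref{lem:baseline}}

\begin{proof}
For $y<\min_j\hat L_{t,j}$, let
\[
F_t(y):=y-\sum_{j=1}^d\frac{c_t^2}{\hat L_{t,j}-y}.
\]
This function is concave and $F_t'(\lambda_t)=1-\sum_jp_{t,j}=0$, so $\lambda_t$ maximizes it. Since $\hat\ell_t\ge0$, the point $\lambda_t$ also lies in the domain of $F_{t+1}$. Using $c_{t+1}^2=(1+1/t)c_t^2$, we get
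\begin{align*}
F_{t+1}(\lambda_{t+1})-F_t(\lambda_t)
&\ge F_{t+1}(\lambda_t)-F_t(\lambda_t)\\
&=\sum_{j=1}^d\frac{c_t^2\,\hat\ell_{t,j}}{x_{t,j}(x_{t,j}+\hat\ell_{t,j})}
-\frac1t\sum_{j=1}^d\frac{c_t^2}{x_{t,j}+\hat\ell_{t,j}}
\;\ge\;\tilde\ell_t-\frac{c_t\sqrt d}{t}.
\end{align*}
In the last step, the first sum equals $\tilde\ell_t$ because $c_t^2=p_{t,j}x_{t,j}^2$, and the second is bounded using \eq{eq:basic}.

Next, the inequality $(1+z)^{-1}\ge1-z$ gives $\tilde\ell_t\ge\ell_{t,I_t}-1/(p_{t,I_t}x_{t,I_t})$. By \eq{eq:iw} and \eq{eq:basic},
\[
\E_{t-1}[\tilde\ell_t]\ge\mu_*-\sum_{j=1}^d\frac1{x_{t,j}}\ge\mu_*-\frac{\sqrt d}{c_t}.
\]
As $p_1$ is uniform, $F_1(\lambda_1)=-2c_1\sqrt d=-4\sqrt d/\alpha$. Moreover, $c_s/s+1/c_s\le5/(2\alpha\sqrt s)$. Summing the two estimates over the rounds $s<t$ yields
\[
F_t(\lambda_t)\ge\mu_*(t-1)+Z_t-\frac{4\sqrt d}{\alpha}-\frac{5\sqrt d}{2\alpha}\sum_{s=1}^{t-1}\frac1{\sqrt s}
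\ge\mu_*(t-1)+Z_t-K\sqrt t .
\]
Finally, \eq{eq:basic} gives $\lambda_t-F_t(\lambda_t)=c_t^2\sum_j1/x_{t,j}\ge c_t\ge2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
The increment $Y_{t+1,j}-Y_{t,j}=\hat\ell_{t,j}-\mu_j-\tilde\ell_t+\E_{t-1}[\tilde\ell_t]$ is at least $-\mu_j-\tilde\ell_t\ge-2$. It is the conditionally centered version of $\hat\ell_{t,j}-\tilde\ell_t$, a difference of two nonnegative variables. Hence \eq{eq:iw} and \eq{eq:basic} give
\[
\E_{t-1}\big[(Y_{t+1,j}-Y_{t,j})^2\big]\le\E_{t-1}\big[\hat\ell_{t,j}^2+\tilde\ell_t^2\big]\le\frac1{p_{t,j}}+1\le\frac{x_{t,j}^2}{2t}.
\]
Let $m_t:=\E[Y_{t,i_*}^2]$. Since $\E[Y_{t,i_*}]=0$, \eq{eq:dominate} implies
\begin{equation}\label{eq:xstar}
\E[x_{t,i_*}^2]\le m_t+K^2t .
\end{equation}
Martingale increments are orthogonal, so $m_{t+1}\le m_t+(m_t+K^2t)/(2t)$. As $m_1=0$, induction gives $m_t\le K^2t$.
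\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}

\begin{proof}
Let $W_t:=U_t^2/V_t^2$. Fix $t<T$ and write $U_{t+1}=(1+a)U_t$ and $V_{t+1}=(1+b)V_t$. Since $1+b\ge1/2$,
\begin{align*}
\frac{W_{t+1}}{W_t}=\Big(1+\frac{a-b}{1+b}\Big)^2
&=1+2(a-b)-\frac{2b(a-b)}{1+b}+\frac{(a-b)^2}{(1+b)^2}\\
&\le1+2(a-b)+4|b|\,|a-b|+4(a-b)^2\\
&\le1+2(a-b)+10a^2+14b^2 .
\end{align*}
By assumption, $\E_{t-1}[a]=0$, $\E_{t-1}[b]=\delta/V_t$, and both $\E_{t-1}[a^2]$ and $\E_{t-1}[b^2]$ are at most $1/t$. Therefore
\[
\E_{t-1}[W_{t+1}]\le\Big(1+\frac{24}{t}-\frac{2\delta}{V_t}\Big)W_t
=\Big(1-\frac3t\Big)W_t+U_t^2\Big(\frac{27}{tV_t^2}-\frac{2\delta}{V_t^3}\Big).
\]
The AM--GM inequality gives $\dfrac{27}{tV_t^2}\le\dfrac{\delta}{V_t^3}+\dfrac{\delta}{V_t^3}+\dfrac{9^3}{\delta^2t^3}$, and so
\begin{equation}\label{eq:recursion}
\E_{t-1}[W_{t+1}]\le\Big(1-\frac3t\Big)W_t+\frac{9^3\,U_t^2}{\delta^2t^3}.
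\end{equation}
Multiply by $t^3$ and take expectations. We have $t^3-3t^2\le(t-1)^3$, and $\E[U_t^2]\le\E[U_T^2]$ because $(U_t)$ is a martingale. Thus
\[
t^3\,\E[W_{t+1}]\le(t-1)^3\,\E[W_t]+9^3\delta^{-2}\,\E[U_T^2].
\]
Summing over $t=1,\ldots,T-1$ and dividing by $(T-1)^3$ proves the lemma.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the $t^{-1}$ last-iterate rate of $1/2$-Tsallis-INF, with any number of optimal arms, follows from the adversarial stability--penalty estimate and a one-step recursion for a ratio. The argument also gives the correct dependence on each gap and on the learning rate.

Two questions remain. First, the upper and lower bounds differ by a factor of order $d$, which enters only through the offset $K\sqrt t$ in Lemma~\ref{lem:baseline}. We do not know whether it can be removed. Second, the induction in Lemma~\ref{lem:moments} uses an upper bound on $\alpha$, whereas the two-armed results of \citet{riou2026} suggest that the rate may hold for every $\alpha>0$.

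\appendix

\section{Omitted Proofs}\label{app}

This appendix derives the two corollaries of Section~\ref{sec:main}.

\begin{proof}[Proof of Corollary~\ref{cor:bregman}]
Let $q:=1-p_{t,i_*}=\sum_{i\in\mathcal S}p_{t,i}$. Expanding the divergence and using $(1-\sqrt{p_{t,i_*}})^2\le q\le\sqrt q$, we get
\[
D_\Psi(e_{i_*},p_t)=2\sum_{i\in\mathcal S}\sqrt{p_{t,i}}+\frac{2(1-\sqrt{p_{t,i_*}})^2}{\sqrt{p_{t,i_*}}}
\le2\sqrt q\,\big(\sqrt d+p_{t,i_*}^{-1/2}\big).
\]
By \eq{eq:kkt}, \eq{eq:xstar} and Lemma~\ref{lem:moments}, $\E[1/p_{t,i_*}]\le2K^2t/c_t^2\le41d$. The Cauchy--Schwarz inequality now gives
\[
\E[D_\Psi(e_{i_*},p_t)]\le2(1+\sqrt{41})\sqrt{d\,\E[q]}\le15\sqrt{d\,\E[q]}.
\]
Bounding $\E[q]$ by Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The condition on $t$ says that $K\sqrt t\le\Delta_it$. Since $\E[Y_{t,i}]=0$, \eq{eq:dominate} gives $\E[x_{t,i}]\le2\Delta_it$. By \eq{eq:kkt} and Jensen's inequality,
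\[
\E[p_{t,i}]\ge\frac{c_t^2}{(2\Delta_it)^2}=\frac1{\alpha^2\Delta_i^2t}.\qedhere
\]
\end{proof}

\end{document}
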